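\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\OO}{\mathcal O}
\newcommand{\BB}{\mathcal B}
\newcommand{\DD}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\sym}{\mathfrak s}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Identifiability from one-step maps]{One-Step Maps Determine Reaction-Diffusion Systems up to a Periodic Affine Gauge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Autoregressive neural operators are trained on the map that advances a state by a fixed time $T$. For ordinary differential equations this map need not determine the dynamics at intermediate times, a phenomenon known as system aliasing. We classify aliasing for autonomous reaction-diffusion systems on bounded domains, for every $T>0$, every dimension and every number of species. The one-step map, known on an $L^2$-neighborhood of one initial state, determines all diffusion tensors. It determines a general $C^1$ reaction term $F(x,u)$ up to a finite-dimensional family of affine terms. For reactions defined on all of $\R^m$, two systems have the same one-step map exactly when they are related by a time-dependent affine change of variables that returns to the identity at time $T$. As a consequence, scalar equations and the Gierer-Meinhardt, Gray-Scott and FitzHugh-Nagumo systems are uniquely determined, however long the time step.
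\end{abstract}

\maketitle

\section{Introduction}

Reaction-diffusion systems are the standard models of pattern formation and wave propagation in chemistry and biology. The Gierer-Meinhardt \cite{GM}, Gray-Scott \cite{Pearson} and FitzHugh-Nagumo \cite{FitzHugh} systems are well-known examples. In applications the kinetics and the diffusivities are often unknown, and the data are snapshots separated by a time lag $T$ that need not be small.

Operator learning works with the same kind of data. Furuya, Ozawa and Wang \cite{FOW} approximate the operator that sends an initial state to its whole trajectory. Their construction combines Picard iteration, clipping of the reaction term, and truncation in Laplacian eigenfunctions. In their experiments they train a different object, the \emph{one-step map}
\[
S_T:u(\cdot,0)\longmapsto u(\cdot,T).
\]
This raises a question that \cite{FOW} does not consider. \emph{Does $S_T$ determine the system, and hence the trajectory between the snapshots?}

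Without diffusion the answer is negative. Let $\Psi$ be any diffeomorphism of $\R^2$, and conjugate the rotation flow of period $T$ by $\Psi$. Every flow obtained in this way has the identity as its time-$T$ map. Thus a single map can come from an infinite-dimensional family of nonlinear vector fields.

We show that diffusion removes all such nonlinear ambiguity, at every sampling rate, and we describe exactly what remains. The starting point is the estimate at the center of \cite{FOW}: on a bounded set of $L^\infty$ data, the Picard iteration depends, up to a small error in space-time $L^2$, on finitely many eigenmodes of the data. Hence $S_T$ and its derivative are insensitive to rapid oscillations of the initial state, even of large amplitude. A nonlinear pointwise function is sensitive to them. This forces two reaction terms with the same one-step map to differ by an affine function.

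\subsection{Related work}

System aliasing was studied for linear ordinary differential equations by Yue, Thunberg and Gon\c calves \cite{YTG}, and for nonlinear ones by Zeng et al.\ \cite{Zeng}. They obtain uniqueness within a spectrally restricted class, when $T$ lies below a Nyquist-type threshold. In operator learning, Li and Li \cite{LiLi} analyze a one-step architecture with a linear and a nonlinear component. One step size does not separate the two components, while two step sizes do under a spectral restriction. Their result concerns that architecture, whereas ours concerns the exact flow.

Caro and Ruiz \cite{CR} formulated the initial-to-final-state inverse problem for the linear Schr\"odinger equation on $\R^n$; see also \cite{CCPZ}. Alberola, Aroua and Caro \cite{AAC} treat the linear heat operator on $\R^n$. Killip, Murphy and Visan \cite{KMV} recover the nonlinearity of a Schr\"odinger equation from its scattering map.

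For nonlinear parabolic equations, general reaction terms can be recovered from boundary measurements over a whole time interval \cite{Isakov,KU}, in some settings only up to a gauge \cite{KLL}. The closest work that uses only final-time data is by Kaltenbacher and Rundell \cite{KR}. They need just one final state, which is much less data than we use. In return, the diffusion and the form of the coupling are known, the unknowns are functions of one variable, and their contraction argument requires dissipativity, a range condition and large $T$. In \cite{KR2} they also recover a conductivity in a scalar equation. We know of no earlier result that determines a general multi-species reaction $F(x,u)$ from $S_T$, or that classifies the failures of uniqueness.

Besides the scheme of \cite{FOW}, we use three classical ideas. The first is logarithmic convexity \cite{AN,EKPV}. The second is that only affine functions commute with weak limits \cite{Tartar}. The third, familiar from the problem of embedding a map in a flow \cite{Palis}, is that every generating flow commutes with the map. Affine transformations of the kind found below also occur in the Lie symmetry analysis of reaction-diffusion systems \cite{CK}.

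\subsection{Contributions}

\begin{itemize}
\item \textbf{Classification of aliasing.} Theorem~\ref{thm:main} shows that $S_T$ determines variable anisotropic diffusion, and determines the reaction up to a finite-dimensional space of affine terms. For reactions on $\R^m$ it gives a necessary and sufficient condition for two systems to share $S_T$. We assume no analyticity, no dissipativity, no known equilibrium and no restriction on $T$. The competing reaction need only be locally Lipschitz, so ReLU networks are allowed.

\item \textbf{Uniqueness without a Nyquist condition.} Scalar equations with reactions defined on $\R$, and the three systems named above, have no aliases (Corollary~\ref{cor:unique}). For them, under a compactness assumption, fitting the one-step map recovers the reaction term and the full trajectories (Corollary~\ref{cor:learn}).
\end{itemize}

\section{The reaction-diffusion system}\label{sec:system}

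Let $\Omega\subset\R^n$ be a bounded connected open set with smooth boundary. Let $H=L^2(\Omega,\R^m)$, with norm $\|\cdot\|$ and inner product $\ip\cdot\cdot$. We consider
\begin{equation}\label{eq:rd}
u_t+Au=F(x,u),\qquad A=\operatorname{diag}(A_1,\dots,A_m),\qquad A_\ell=-\nabla\cdot(a_\ell(x)\nabla).
\end{equation}
Each $a_\ell$ is a smooth, symmetric, positive definite matrix field on $\bar\Omega$. The boundary condition is either $u_\ell=0$ for all $\ell$, or the no-flux condition for all $\ell$. Its type is fixed throughout. We call $A$ a \emph{diffusion operator}. The autonomous case of the system in \cite{FOW} corresponds to $a_\ell=d_\ell I$.

The state space $Q\subset\R^m$ is a product of open intervals, for example $\R^m$ or $(0,\infty)^m$. A \emph{box} is a product of compact intervals contained in $Q$. In the Dirichlet case, $Q$ and all boxes are required to contain $0$. Put
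\[
\X_K=\{w\in H:w(x)\in K\text{ a.e.}\},\qquad \X=\bigcup_{K\text{ a box}}\X_K .
\]
A \emph{reaction} is a continuous map $F:\bar\Omega\times Q\to\R^m$ that is Lipschitz in the state variable on each box, uniformly in $x$. It is \emph{of class $C^1$} if $\partial_uF$ exists and is continuous on $\bar\Omega\times Q$. A \emph{system} is a pair $(A,F)$. We abbreviate $F(\cdot,w(\cdot))$ to $F(w)$.

We use the following standard facts about $P(t)=e^{-tA}$; see \cite{Davies} for (P1) and \cite{Brezis} for (P2).

\begin{enumerate}
\item[(P1)] $A$ is nonnegative and self-adjoint, with compact resolvent. Each $e^{-tA_\ell}$ is a positive contraction on $L^\infty$, and it preserves constants in the no-flux case. Hence $P(t)\X_K\subset\X_K$. For $0<t\le T$ we have $P(t)H\subset C(\bar\Omega,\R^m)$ and
\[
\|P(t)\|_{L^p\to L^q}\le Ct^{-\frac n2(\frac1p-\frac1q)},\qquad 2\le p\le q\le\infty .
\]
\item[(P2)] If $g\in L^2(0,T;H)$ and $z(0)\in H$, the mild solution of $z'+Az=g$ belongs to $H^1(\tau,T;H)\cap L^2(\tau,T;D(A))$ for every $\tau>0$. On $[\tau,T]$ the function $\|A^{1/2}z\|^2$ is absolutely continuous, with derivative $2\ip{Az}{z'}$.
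\end{enumerate}

A \emph{potential} is a function $V\in L^\infty(\Omega\times(0,T),\R^{m\times m})$. Let $U^V:z(0)\mapsto z(T)$ be the propagator of $z'+Az=Vz$. Iterating the smoothing estimate in (P1) shows that $U^V$ maps $H$ boundedly into $C(\bar\Omega,\R^m)$. In particular, $U^V$ is compact on $H$. If $|V|,|W|\le\Lambda$, Duhamel's formula gives
\begin{equation}\label{eq:prop}
\|U^V\|\le e^{\Lambda T},\qquad \|U^V-U^W\|\le e^{\Lambda T}\int_0^T\|V(t)-W(t)\|_\infty\,dt .
\end{equation}

\begin{definition}
A \emph{mild solution} of \eqref{eq:rd} on $[0,T]$ is a function $u\in C([0,T];H)$ that takes values in a single $\X_K$ and satisfies
\begin{equation}\label{eq:mild}
u(t)=P(t)u_0+\int_0^tP(t-s)F(u(s))\,ds .
\end{equation}
We write $S_tu_0=u(t)$. The set of $u_0\in\X$ with a mild solution on $[0,T]$ is denoted by $\dom S_T$.
\end{definition}

Mild solutions are unique by Gronwall's inequality. Clipping $F$ to a slightly larger box and applying Picard iteration shows that each $u_0\in\X_K$ has a solution for a short time, with values within $O(t)$ of $K$. We do not assume global existence.

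For $F$ of class $C^1$ and $u_0\in\dom S_T$, let $U_{u_0}$ be the propagator $U^V$ with $V(t)=\partial_uF(S_tu_0)$. Finally, set
\[
\DD=\{c\in D(A):c,\ Ac\in C(\bar\Omega,\R^m)\},
\]
with norm $\|c\|_\infty+\|Ac\|_\infty$.

\begin{theorem}\label{thm:weak}
Let $u_0\in\dom S_T$, and let $v_k,w_k\in\X_K$ converge weakly in $H$ to $u_0$.
\begin{enumerate}
\item[(i)] For large $k$, $v_k\in\dom S_T$ and its trajectory takes values in a box $K'$ that does not depend on the sequence. Moreover, $S_tv_k\to S_tu_0$ uniformly on $\Omega\times[\tau,T]$ for every $\tau>0$.
\item[(ii)] If $F$ is of class $C^1$, then $U_{v_k}\to U_{u_0}$ in operator norm. If in addition $(v_k-w_k)/\epsilon_k\to f$ in $H$ for some numbers $\epsilon_k\ne0$, then
\[
(S_Tv_k-S_Tw_k)/\epsilon_k\to U_{u_0}f\quad\text{in }H .
\]
\item[(iii)] If $F$ is of class $C^1$, then $S_Tu_0\in\DD$.
\end{enumerate}
\end{theorem}

\begin{proof}
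(i) We use the clipping and spectral truncation of \cite{FOW}. Let $u(t)=S_tu_0$. Choose a box $K'$ whose interior contains both $K$ and a box containing the values of $u$. Put $F^\flat(x,z)=F(x,\mathcal Cz)$, where $\mathcal C$ is the nearest-point projection onto $K'$. This reaction is bounded and globally Lipschitz, with some constant $L$. Let $u^k$ solve the clipped equation on $[0,T]$ with datum $v_k$. Note that $u$ also solves the clipped equation.

Let $(\mu_j,\phi_j)$ be the orthonormal eigenpairs of $A$ in increasing order, and let $\Pi_N$ project onto the first $N$ eigenfunctions. For large $N$,
\[
\|(I-\Pi_N)P(\cdot)f\|^2_{L^2(0,T;H)}=\sum_{j>N}\ip f{\phi_j}^2\int_0^Te^{-2\mu_jt}dt\le\frac{\|f\|^2}{2\mu_{N+1}} .
\]
For each $N$ we have $\Pi_N(v_k-u_0)\to0$. Hence $P(\cdot)(v_k-u_0)\to0$ in $L^2(0,T;H)$. Iterating \eqref{eq:mild} gives
\[
\|u^k-u\|_{L^2(0,T;H)}\le e^{LT}\|P(\cdot)(v_k-u_0)\|_{L^2(0,T;H)}\to0 .
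\]
Since $F^\flat$ is bounded, $F^\flat(u^k)\to F^\flat(u)$ in $L^q(\Omega\times(0,T))$ for every finite $q$. Taking $q>2+n/2$ in (P1), we find that the Duhamel terms converge uniformly. Also, $P(\tau)$ is compact from $H$ to $L^\infty$, so the homogeneous terms converge uniformly for $t\ge\tau$. Thus $u^k\to u$ uniformly on $\Omega\times[\tau,T]$.

For $t\le\tau$, the values of $u^k(t)$ lie within $C\tau$ of $K$, with $C$ independent of $k$. Taking $\tau$ small and then $k$ large, we see that $u^k$ takes values in $K'$ on all of $[0,T]$. It therefore solves \eqref{eq:mild}.

(ii) The difference $S_tv_k-S_tw_k$ solves the linear equation with potential
\[
V_k(t)=\int_0^1\partial_uF\bigl(\theta S_tv_k+(1-\theta)S_tw_k\bigr)\,d\theta .
\]
By (i), the $V_k$ are uniformly bounded and converge to $\partial_uF(u)$ uniformly for $t\ge\tau$. Now \eqref{eq:prop} gives $U^{V_k}\to U_{u_0}$. This proves the second claim, and the choice $w_k=v_k$ proves the first.

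(iii) By (P2), $u$ is differentiable in $H$ at some $s\in(0,T)$. Apply (ii) on an interval of length $T-s$ to the data $u(s+h)$ and $u(s)$. It follows that the right derivative $u'_+(T)$ exists in $H$. It lies in the range of a propagator, so it is continuous on $\bar\Omega$. By \eqref{eq:mild}, $u(T)$ is continuous and
\[
h^{-1}(P(h)-I)u(T)\to u'_+(T)-F(u(T))\quad\text{in }H\text{ as }h\downarrow0 .
\]
Hence $u(T)\in D(A)$ and $Au(T)$ is continuous.
\end{proof}

\section{One-step maps and the identifiability theorem}

\subsection{Data sets and affine gauges}

We call $\OO\subset\X$ \emph{open} if $\OO\cap\X_K$ is relatively open in $\X_K$, for the norm of $H$, for every box $K$. By Theorem~\ref{thm:weak}(i), $\dom S_T$ is open. So is its intersection with any open ball of $H$, however small.

Given a second system $(\tilde A,G)$, we write $\tilde S_t$ and $\tilde U^W$ for its solution maps and propagators. We say that the two systems \emph{agree on $\OO$} if $\OO\subset\dom S_T\cap\dom\tilde S_T$ and $S_T=\tilde S_T$ on $\OO$. By continuity, it is enough to check this equality on the smooth elements of $\OO$.

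Define the matrix algebra
\[
\BB=\{B\in\R^{m\times m}:B_{\alpha\beta}=0\text{ unless }a_\alpha\equiv a_\beta\}.
\]
Its elements mix only species with identical diffusion. They commute with $A$ and preserve $\DD$.

\begin{definition}
An \emph{admissible affine field} is a map $Y(x,z)=Bz+c(x)$ with $B\in\BB$ and $c\in\DD$. For such a field and a reaction $F$ of class $C^1$, put
\begin{equation}\label{eq:L}
(\LL_FY)(x,z)=\partial_uF(x,z)\,Y(x,z)-BF(x,z)-(Ac)(x).
\end{equation}
\end{definition}

Formally, $\LL_FY$ is the Lie bracket of $Y$ with the vector field $-Au+F(u)$. In general it is not affine in $z$.

\begin{definition}
Let $Q=\R^m$. We say that $G$ is obtained from $F$ by a \emph{periodic affine gauge} if there are $M\in C^1([0,T];\BB)$, with every $M(t)$ invertible, and $c\in C^1([0,T];\DD)$ such that
\[
M(0)=M(T)=I,\qquad c(0)=c(T)=0,
\]
and, for all $(t,x,z)\in[0,T]\times\bar\Omega\times\R^m$,
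\begin{equation}\label{eq:gauge}
G(x,Mz+c)=MF(x,z)+M'z+c'+Ac .
\end{equation}
\end{definition}

The main result is the following.

\begin{theorem}\label{thm:main}
Let $n,m\ge1$ and $T>0$. Let $(A,F)$ be a system with $F$ of class $C^1$, and let $\OO$ be a nonempty open subset of $\dom S_T$.
\begin{enumerate}
\item[(i)] There is a finite-dimensional space $\sym$ of admissible affine fields, with $\LL_F\sym\subset\sym$, such that every system $(\tilde A,G)$ that agrees with $(A,F)$ on $\OO$ satisfies
\[
\tilde A=A\qquad\text{and}\qquad G-F\in\sym .
\]
\item[(ii)] Suppose that $Q=\R^m$. Then $(\tilde A,G)$ agrees with $(A,F)$ on $\OO$ if and only if $\tilde A=A$ and $G$ is obtained from $F$ by a periodic affine gauge. In that case $\dom\tilde S_T=\dom S_T$, and
\begin{equation}\label{eq:conj}
\tilde S_tu_0=M(t)S_tu_0+c(t)\qquad\text{for all }u_0\in\dom S_T,\ t\in[0,T].
\end{equation}
\end{enumerate}
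\end{theorem}

The functions $M$ and $c$ in \eqref{eq:conj} do not depend on $u_0$. Thus one-step data determine all trajectories up to one common moving frame. The inclusion $\LL_F\sym\subset\sym$ is an algebraic condition that does not involve $T$. In Section~\ref{sec:ex} we show that it forces $\sym=\{0\}$ for the classical models, and that nontrivial gauges do occur for other systems.

\section{Proof of Theorem~\ref{thm:main}}

Steps 1 and 2 concern linear equations and identify the diffusion. Steps 3 and 4 prove (i). The final step constructs the gauge.

\medskip
\noindent{\bf Step 1. A two-point estimate.}

The following form of logarithmic convexity is classical \cite{AN,EKPV}. We include the proof because the uniformity in $\nu$ is essential.

\begin{lemma}\label{lem:convex}
Let $|V|\le\Lambda$ and $\nu\in\R$, and let $z'+(A-\nu)z=Vz$ on $[0,T]$. Then
\[
\sup_{0\le t\le T}\|z(t)\|\le e^{2\Lambda T+\Lambda^2T^2/4}\max\{\|z(0)\|,\|z(T)\|\}.
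\]
Moreover, $U^V$ is injective and has dense range.
\end{lemma}

\begin{proof}
Assume $z(0)\ne0$, and work on the maximal initial interval where $z\ne0$. Put $A_\nu=A-\nu$ and
\[
N=\|A^{1/2}z\|^2/\|z\|^2-\nu,\qquad r=\ip{Vz}z/\|z\|^2 .
\]
By (P2), $(\log\|z\|)'=-N+r$. Since $\ip{(A_\nu-N)z}z=0$, we also have, almost everywhere,
\[
N'=\frac{2\ip{(A_\nu-N)z}{z'}}{\|z\|^2}
=\frac{-2\|(A_\nu-N)z\|^2+2\ip{(A_\nu-N)z}{Vz}}{\|z\|^2}\le\frac{\Lambda^2}2 .
\]
Hence $\log\|z(t)\|-\int_0^tr+\Lambda^2t^2/4$ is convex. A convex function on a bounded interval is bounded below, so $z$ does not vanish on $[0,T]$. This proves injectivity. Bounding the convex function by its endpoint values and using $|r|\le\Lambda$ gives the estimate. The adjoint of $U^V$ is the propagator of the potential $V(T-t)^\top$, so it is injective as well.
\end{proof}

\medskip
\noindent{\bf Step 2. Spectral separation and the diffusion operator.}

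\begin{lemma}\label{lem:intertwine}
Let $A,\tilde A$ be diffusion operators with coefficients $a_\ell,\tilde a_\ell$. Let $M\in C(\bar\Omega,\R^{m\times m})$ and $|V|\le\Lambda$. Suppose that for every $f\in L^\infty(\Omega,\R^m)$ and every $\eta>0$ there is a potential $W$ with
\begin{equation}\label{eq:inter}
|W|\le\Lambda,\qquad\|\tilde U^WMf-MU^Vf\|\le\eta .
\end{equation}
Then $M$ is constant, and $M_{\alpha\beta}=0$ unless $\tilde a_\alpha\equiv a_\beta$.
\end{lemma}

\begin{proof}
By density and \eqref{eq:prop}, the hypothesis holds for every $f\in H$. In the first two parts, $C$ depends only on $\Lambda$, $T$ and $\|M\|_\infty$.

\smallskip
\noindent\emph{Separated frequencies.} Let $\nu\in\R$ and $\rho\ge1/2$. Let $f$ and $g$ be finite combinations of eigenfunctions of $A$ and $\tilde A$, respectively. Suppose that the eigenvalues of one of them are all at least $\nu+\rho$, and those of the other are all at most $\nu-\rho$. We claim that
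\begin{equation}\label{eq:sep}
|\ip{Mf}g|\le C\rho^{-1}\|f\|\,\|g\|.
\end{equation}
Normalize $\|f\|=\|g\|=1$. Put $t_0=0$ if $f$ has the larger eigenvalues, and $t_0=T$ otherwise. Let $t_1=T-t_0$ and
\[
y(t)=e^{-(t-t_0)(A-\nu)}f,\qquad q(t)=e^{(t-t_0)(\tilde A-\nu)}g .
\]
In both cases $\|y(t)\|,\|q(t)\|\le e^{-\rho|t-t_0|}$ on $[0,T]$.

Let $E=e^{\nu T}U^V$. The orthogonal complement of the graph of $E$ in $H\times H$ consists of the pairs $(-p(0),p(T))$, where $-p'+(A-\nu)p=V^\top p$. For such $p$, Lemma~\ref{lem:convex} with time reversed gives
\[
|\ip{y(T)}{p(T)}-\ip{y(0)}{p(0)}|=\Bigl|\int_0^T\ip{Vy}p\,dt\Bigr|\le\frac C\rho\max\{\|p(0)\|,\|p(T)\|\}.
\]
Therefore some point $(z_0,Ez_0)$ of the graph lies within $C/\rho$ of $(y(0),y(T))$.

Apply \eqref{eq:inter} to $z_0$ with $\eta=e^{-\nu T}/\rho$, and let $w$ solve
\[
w'+(\tilde A-\nu)w=Ww,\qquad w(0)=Mz_0 .
\]
Then $\|w(t)-My(t)\|\le C/\rho$ at $t=0$ and at $t=T$. Lemma~\ref{lem:convex} gives $\sup_t\|w(t)\|\le C$. Since $\ip wq'=\ip{Ww}q$,
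\[
|\ip{w(t_0)}g|\le|\ip{w(t_1)}{q(t_1)}|+C\int_0^T\|q\|\,dt\le Ce^{-\rho T}+\frac C\rho\le\frac C\rho .
\]
As $\|w(t_0)-Mf\|\le C/\rho$, this proves \eqref{eq:sep}.

\smallskip
\noindent\emph{A commutator estimate.} Let $\mu\in\R$ and $R\ge1$. Let $f\in D(A)$ and $g\in D(\tilde A)$ satisfy
\[
\|f\|,\|g\|\le1,\qquad\|(A-\mu)f\|,\|(\tilde A-\mu)g\|\le R .
\]
We claim that
\begin{equation}\label{eq:comm}
|\ip{MAf}g-\ip{Mf}{\tilde Ag}|\le C\sqrt R .
\end{equation}
By spectral truncation we may assume that both eigenfunction expansions are finite. Put $h=\sqrt R$. For $j\in\mathbb Z$, let $f_j$ and $g_j$ be the spectral components of $f$ and $g$ in $[\mu+jh,\mu+(j+1)h)$. Then $\|(A-\mu)f-\sum_jjh\,f_j\|\le h$, and likewise for $g$. Hence, up to an error of at most $Ch$, the expression in \eqref{eq:comm} equals
\[
\sum_{j,l}(j-l)h\,\ip{Mf_j}{g_l}.
\]
The terms with $|j-l|\le1$ contribute at most $Ch$. For $|j-l|\ge2$ we apply \eqref{eq:sep} with $2\rho=(|j-l|-1)h$. These terms contribute at most $C\sum_j\|f_j\|\sum_l\|g_l\|$. By the Cauchy-Schwarz inequality,
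\[
\Bigl(\sum_j\|f_j\|\Bigr)^2\le\sum_j\frac1{1+j^2/R}\ \sum_j\Bigl(1+\frac{j^2h^2}{R^2}\Bigr)\|f_j\|^2\le5(1+\pi\sqrt R).
\]
The same bound holds for $g$, and \eqref{eq:comm} follows.

\smallskip
\noindent\emph{Oscillating test functions.} Fix $\alpha,\beta$, and let $e_\alpha,e_\beta$ be the corresponding coordinate vectors of $\R^m$. For $\chi\in C_c^\infty(\Omega)$ and $\xi\ne0$, take
\[
f=\chi\cos(k\xi\cdot x)e_\beta,\qquad g=\chi\cos(k\xi\cdot x)e_\alpha .
\]
As $k\to\infty$, the expression in \eqref{eq:comm} equals
\[
\frac{k^2}2\int_\Omega M_{\alpha\beta}\,\bigl((a_\beta-\tilde a_\alpha)\xi\cdot\xi\bigr)\,\chi^2dx+o(k^2).
\]
On the other hand, \eqref{eq:comm} with $\mu=0$ and $R=O(k^2)$ bounds it by $O(k)$. Since $\chi$ and $\xi$ are arbitrary,
\begin{equation}\label{eq:principal}
M_{\alpha\beta}\,(a_\beta-\tilde a_\alpha)=0\quad\text{in }\Omega .
\end{equation}

Suppose that $M_{\alpha\beta}(x_0)\ne0$ at some $x_0\in\Omega$. Then $a_\beta=\tilde a_\alpha=:a$ near $x_0$. By the method of characteristics, the eikonal equation $a\nabla\varphi\cdot\nabla\varphi=1$ has a smooth solution near $x_0$ with $\nabla\varphi(x_0)$ in any prescribed direction. For test functions $\chi,\psi$ supported near $x_0$, take
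\[
f=\chi\cos(k\varphi)e_\beta,\qquad g=\psi\sin(k\varphi)e_\alpha .
\]
With $\mathcal T\chi=2a\nabla\varphi\cdot\nabla\chi+\chi\,\nabla\cdot(a\nabla\varphi)$, we have
\[
(A-k^2)f=k(\mathcal T\chi)\sin(k\varphi)e_\beta+O(1),\qquad
(\tilde A-k^2)g=-k(\mathcal T\psi)\cos(k\varphi)e_\alpha+O(1).
\]
Both $\sin^2(k\varphi)$ and $\cos^2(k\varphi)$ tend weakly to $1/2$. Hence the expression in \eqref{eq:comm} equals
\[
k\int_\Omega M_{\alpha\beta}\,\nabla\cdot(\chi\psi\,a\nabla\varphi)\,dx+o(k).
\]
This time \eqref{eq:comm} applies with $\mu=k^2$ and $R=O(k)$, and gives the bound $O(\sqrt k)$. So the integral vanishes.

Take $\psi=1$ on the support of $\chi$, and use $n$ phases for which the fields $a\nabla\varphi$ form a frame near $x_0$. We obtain $\nabla M_{\alpha\beta}=0$ near $x_0$ in the sense of distributions. Thus every nonzero level set of $M_{\alpha\beta}$ is open and closed in $\Omega$, so $M_{\alpha\beta}$ is constant. Together with \eqref{eq:principal}, this proves the lemma.
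\end{proof}

Now let $(\tilde A,G)$ agree with $(A,F)$ on $\OO$. Fix $u_0\in\OO$ and $f\in L^\infty(\Omega,\R^m)$. For small $\epsilon$ we have $u_0+\epsilon f\in\OO$. Put $v=\tilde S_tu_0$ and $v^\epsilon=\tilde S_t(u_0+\epsilon f)$. Then $v^\epsilon-v$ solves the linear equation with potential
\[
W_\epsilon=\frac{(G(v^\epsilon)-G(v))(v^\epsilon-v)^\top}{|v^\epsilon-v|^2},
\]
defined as $0$ where $v^\epsilon=v$. By Theorem~\ref{thm:weak}(i), for small $\epsilon$ these solutions take values in a box independent of $f$. Hence $|W_\epsilon|\le\Lambda$ with $\Lambda$ independent of $f$. By Theorem~\ref{thm:weak}(ii),
\[
\tilde U^{W_\epsilon}f=\frac{S_T(u_0+\epsilon f)-S_Tu_0}\epsilon\to U_{u_0}f .
\]
Lemma~\ref{lem:intertwine} with $M=I$ gives $\tilde A=A$.

\medskip
\noindent{\bf Step 3. Pointwise symmetries of the one-step map are affine.}

Let $\sym$ be the vector space of continuous maps $Y:\bar\Omega\times Q\to\R^m$ such that
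\begin{equation}\label{eq:sym}
U_{u_0}\,Y(u_0)=Y(S_Tu_0)\qquad\text{for all }u_0\in\OO .
\end{equation}
This space does not depend on the second system.

We first show that $G-F\in\sym$. Since $\tilde A=A$, formula \eqref{eq:mild} gives, for every $w\in\X$,
\[
t^{-1}(\tilde S_tw-S_tw)\to(G-F)(w)\quad\text{in }H\text{ as }t\downarrow0 .
\]
Let $u_0\in\OO$ and $u_T=S_Tu_0$. For small $t$ we have $\tilde S_tu_0\in\OO$, so $S_T\tilde S_tu_0=\tilde S_T\tilde S_tu_0=\tilde S_tu_T$. Therefore
\[
S_T\tilde S_tu_0-S_TS_tu_0=\tilde S_tu_T-S_tu_T .
\]
Dividing by $t$ and applying Theorem~\ref{thm:weak}(ii) gives \eqref{eq:sym} for $G-F$.

Next let $Y\in\sym$, $\bar u\in\OO$ and $z^+,z^-\in Q$. Put $z^0=(z^++z^-)/2$. Choose a box $K$ containing $z^\pm$ and the values of $\bar u$. If $\omega\subset\Omega$ is any sufficiently small ball, every element of $\X_K$ that equals $\bar u$ outside $\omega$ lies in $\OO$. Let $v_k$ and $v$ equal $\bar u$ outside $\omega$, and set, in $\omega$,
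\[
v_k(x)=\begin{cases}z^+,&\sin(kx_1)>0,\\ z^-,&\sin(kx_1)\le0,\end{cases}
\qquad v(x)=z^0 .
\]
Then, weakly in $H$, we have $v_k\to v$ and $Y(v_k)\to Y(v)+\mathbf 1_\omega\zeta$, where
\[
\zeta(x)=\tfrac12Y(x,z^+)+\tfrac12Y(x,z^-)-Y(x,z^0).
\]
By Theorem~\ref{thm:weak}, $S_Tv_k\to S_Tv$ uniformly and $U_{v_k}\to U_v$ in norm. We pass to the weak limit in \eqref{eq:sym} for $v_k$ and subtract \eqref{eq:sym} for $v$. The result is $U_v(\mathbf 1_\omega\zeta)=0$. By Lemma~\ref{lem:convex}, $\zeta=0$ in $\omega$.

Thus each $Y(x,\cdot)$ is continuous and preserves midpoints on the convex set $Q$. Consequently
\begin{equation}\label{eq:affine}
Y(x,z)=B(x)z+c(x),
\end{equation}
with $B$ and $c$ continuous on $\bar\Omega$.

\medskip
\noindent{\bf Step 4. The structure of the symmetry space.}

Let $Y\in\sym$ be as in \eqref{eq:affine}. Its flow on $H$ is
\[
g_sw=e^{sB}w+c_s,\qquad c_s=\int_0^se^{\sigma B}c\,d\sigma .
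\]
Fix $u_0\in\OO$, and a box $K$ whose interior contains a box containing the values of $u_0$. Since $\OO$ is open, there is $\delta>0$ such that $g_sw\in\OO$ whenever $|s|<\delta$, $w\in\X_K$ and $\|w-u_0\|<\delta$. For such $w$, Theorem~\ref{thm:weak}(ii) and \eqref{eq:sym} show that $\gamma(s)=S_Tg_sw$ satisfies
\[
\gamma'(s)=U_{g_sw}Y(g_sw)=B\gamma(s)+c .
\]
By uniqueness for this linear equation in $H$,
\begin{equation}\label{eq:commute}
S_Tg_sw=g_sS_Tw .
\end{equation}

\smallskip
\noindent\emph{Admissibility.} Take $w=u_0+\epsilon f$ in \eqref{eq:commute}, with $f$ bounded, and differentiate at $\epsilon=0$. This gives
\[
U_{g_su_0}\,e^{sB}f=e^{sB}\,U_{u_0}f .
\]
Lemma~\ref{lem:intertwine}, with $\tilde A=A$, shows that $e^{sB(x)}$ is constant and belongs to $\BB$ for $|s|<\delta$. Differentiating in $s$, we find that $B$ is constant and belongs to $\BB$. By \eqref{eq:commute} and Theorem~\ref{thm:weak}(iii),
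\[
c_s=S_Tg_su_0-e^{sB}S_Tu_0\in\DD .
\]
For small $s\ne0$, the matrix $\int_0^se^{\sigma B}d\sigma$ is invertible in $\BB$. Hence $c\in\DD$, and $Y$ is admissible.

\smallskip
\noindent\emph{Finite dimension.} If $B=0$, then \eqref{eq:sym} reads $U_{u_0}c=c$. Since $U_{u_0}$ is compact,
\[
\dim\sym\le\dim\BB+\dim\ker(U_{u_0}-I)<\infty .
\]

\smallskip
\noindent\emph{Invariance under $\LL_F$.} The matrix $e^{sB}$ commutes with $P(t)$. If $w,g_sw\in\X$, then for small $t$
\[
S_tg_sw-g_sS_tw=(P(t)-I)c_s+\int_0^tP(t-\sigma)\bigl[F(S_\sigma g_sw)-e^{sB}F(S_\sigma w)\bigr]d\sigma .
\]
After division by $t$, this converges in $H$, as $t\downarrow0$, to
\[
Z_s(w)=F(g_sw)-e^{sB}F(w)-Ac_s .
\]
Let $u_T=S_Tu_0$. For small $t$, \eqref{eq:commute} applies to both $u_0$ and $S_tu_0$, so
\[
S_T(S_tg_su_0)-S_T(g_sS_tu_0)=S_tg_su_T-g_sS_tu_T .
\]
Dividing by $t$ and using Theorem~\ref{thm:weak}(ii), we obtain $U_{g_su_0}Z_s(u_0)=Z_s(u_T)$. Now divide by $s$ and let $s\to0$. Since $Z_s(w)/s\to(\LL_FY)(w)$ and $U_{g_su_0}\to U_{u_0}$,
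\[
U_{u_0}(\LL_FY)(u_0)=(\LL_FY)(u_T).
\]
The map $\LL_FY$ is continuous and $u_0\in\OO$ was arbitrary. Hence $\LL_FY\in\sym$, and (i) is proved.

\medskip
\noindent{\bf Final step. Construction of the gauge.}

Let $Q=\R^m$. We begin with an observation. Suppose that $M$ and $c$ are as in the definition of a gauge, except that nothing is required at $t=T$. If $v=Mu+c$, then by \eqref{eq:gauge}
\[
v_t+Av-G(v)=M\bigl(u_t+Au-F(u)\bigr).
\]
By (P2), $u$ is a mild solution for $(A,F)$ if and only if $v$ is one for $(A,G)$, and the initial data coincide. Hence $\dom\tilde S_T=\dom S_T$ and \eqref{eq:conj} holds. If moreover $M(T)=I$ and $c(T)=0$, then $\tilde S_T=S_T$. This proves sufficiency in (ii).

Conversely, suppose that the systems agree on $\OO$. By (i), $\tilde A=A$ and $G$ is of class $C^1$. By Theorem~\ref{thm:weak}(ii), the two systems have the same operators $U_{u_0}$ for $u_0\in\OO$, and so the same space $\sym$. Step 4, applied to $(A,G)$, gives $\LL_G\sym\subset\sym$. Since $\sym$ is finite-dimensional, we may define
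\[
Y_t=e^{t\LL_G}(G-F)\in\sym,\qquad Y_t(x,z)=B_tz+b_t(x).
\]
Let $M$ solve $M'=B_tM$ with $M(0)=I$, and put $c(t)=M(t)\int_0^tM(s)^{-1}b_s\,ds$. These are smooth curves in $\BB$ and $\DD$, every $M(t)$ is invertible, and $c'=B_tc+b_t$. The map $\Gamma_tz=M(t)z+c(t)$ satisfies $\partial_t\Gamma_tz=Y_t(\Gamma_tz)$.

Fix $(x,z)$ and suppress $x$ from the notation. The defect in \eqref{eq:gauge} is
\[
\mathcal R(t)=G(\Gamma_tz)-MF(z)-Y_t(\Gamma_tz)-Ac .
\]
We have $\mathcal R(0)=0$. With $G$, $\partial_uG$, $Y_t$ and $\LL_GY_t$ evaluated at $\Gamma_tz$, definition \eqref{eq:L} gives
\begin{align*}
\mathcal R'&=\partial_uG\,Y_t-B_tMF(z)-\LL_GY_t-B_tY_t-B_tAc-Ab_t\\
&=B_t\bigl(G-MF(z)-Y_t-Ac\bigr)=B_t\mathcal R .
\end{align*}
Thus $\mathcal R\equiv0$. So \eqref{eq:gauge} holds, and \eqref{eq:conj} follows from the observation above.

At $t=T$, \eqref{eq:conj} gives $(M(T)-I)S_Tu_0+c(T)=0$ for all $u_0\in\OO$. Differentiating in $u_0$ yields $(M(T)-I)U_{u_0}=0$. By Lemma~\ref{lem:convex}, $U_{u_0}$ has dense range. Hence $M(T)=I$, and then $c(T)=0$. This completes the proof of Theorem~\ref{thm:main}. \qed

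\section{Examples}\label{sec:ex}

Call a system \emph{identifiable} if, for every $T>0$ and every nonempty open $\OO\subset\dom S_T$, no other system agrees with it on $\OO$. The competitors range over all diffusion operators and all reactions on $\bar\Omega\times Q$.

\begin{corollary}\label{cor:unique}
For every diffusion operator $A$, the system $(A,F)$ is identifiable in each of the following cases. Here $\ell(z)$ is any affine map, and the constants $\kappa,\kappa_1,\kappa_2$ are nonzero.
\begin{enumerate}
\item[(I)] Scalar equations: $Q=\R$ and $F(x,z)$ is any reaction of class $C^1$.
\item[(II)] Gierer-Meinhardt: $Q=(0,\infty)^2$, with no-flux conditions, $\sigma\ge0$, and
\[
F=\Bigl(\frac{\kappa_1z_1^2}{(1+\sigma z_1^2)z_2},\ \kappa_2z_1^2\Bigr)+\ell(z).
\]
\item[(III)] Gray-Scott: $Q=\R^2$ and $F=\kappa z_1z_2^2\,(-1,1)+\ell(z)$.
\item[(IV)] FitzHugh-Nagumo: $Q=\R^2$, $F_1=p(z_1)-\kappa z_2$ with $p$ a polynomial of degree three, and $F_2$ is affine.
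\end{enumerate}
\end{corollary}

Cases (II) and (III) contain the kinetics of all three experiments in \cite{FOW}. Case (III) also contains the Brusselator and the Schnakenberg model.

We prove the four cases in turn. In (II)--(IV) it suffices to show that $\sym=\{0\}$. Let $Y=Bz+c(x)\in\sym$ with $B=(b_{ij})$, fix $x$, and write $c(x)=(c_1,c_2)$. Since $\LL_FY\in\sym$,
\begin{equation}\label{eq:test}
z\mapsto\partial_uF(z)(Bz+c)-BF(z)\quad\text{is affine}.
\end{equation}
Affine terms of $F$ do not affect this condition.

\subsection{Example I: scalar equations}

Let $(M,c)$ be the gauge from Theorem~\ref{thm:main}(ii), and write $G-F=B_0z+b_0(x)$. Note that $M>0$. Differentiating \eqref{eq:gauge} in $z$ gives
\[
\partial_uF(x,Mz+c)-\partial_uF(x,z)=M'/M-B_0 .
\]
If $M(t)\ne1$, the map $z\mapsto Mz+c$ has a fixed point, so $M'/M=B_0$. Hence $\log M$ is affine on each component of $\{t:M(t)\ne1\}$. It vanishes at both endpoints of such a component, which is impossible. Therefore $M\equiv1$.

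Setting $z=0$ in \eqref{eq:gauge} now gives $c'+Ac=G(x,c)-F(x,0)$. This is the gradient flow of
\[
\mathcal E(c)=\tfrac12\ip{Ac}c-\int_\Omega\int_0^{c(x)}\bigl(G(x,y)-F(x,0)\bigr)\,dy\,dx .
\]
Thus $\int_0^T\|c'\|^2dt=\mathcal E(c(0))-\mathcal E(c(T))=0$. So $c\equiv0$ and $G=F$.

\subsection{Example II: the Gierer-Meinhardt system}

Put $h(s)=s^2/(1+\sigma s^2)$. The second component of \eqref{eq:test} says that
\[
2\kappa_2z_1(b_{11}z_1+b_{12}z_2+c_1)-b_{21}\kappa_1h(z_1)/z_2-b_{22}\kappa_2z_1^2
\]
is affine. Hence $b_{12}=b_{21}=0$ and $b_{22}=2b_{11}$. The first component then says that
\[
\frac{h'(z_1)(b_{11}z_1+c_1)-3b_{11}h(z_1)}{z_2}-\frac{c_2h(z_1)}{z_2^2}
\]
is affine, so both numerators vanish. This gives $c_2=0$. The first numerator equals $2c_1z_1-b_{11}z_1^2+O(z_1^3)$ as $z_1\to0$, so $c_1=b_{11}=0$. Thus $Y=0$.

\subsection{Example III: the Gray-Scott system}

Let $e=(-1,1)$ and $N=z_1z_2^2$. By \eqref{eq:test}, $(Y\cdot\nabla N)e-N\,Be$ is affine. Its component orthogonal to $e$ shows that $Be=\lambda e$ for some $\lambda$. Therefore
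\[
(b_{11}z_1+b_{12}z_2+c_1)z_2^2+2z_1z_2(b_{21}z_1+b_{22}z_2+c_2)-\lambda z_1z_2^2
\]
is affine. It follows that $b_{12}=b_{21}=c_1=c_2=0$ and $b_{11}+2b_{22}=\lambda$. The relation $Be=\lambda e$ now gives $b_{11}=b_{22}=\lambda$. Hence $\lambda=0$ and $Y=0$.

\subsection{Example IV: the FitzHugh-Nagumo system}

By the first component of \eqref{eq:test},
\[
p'(z_1)(b_{11}z_1+b_{12}z_2+c_1)-b_{11}p(z_1)
\]
is affine. The coefficients of $z_1^3$, $z_1^2z_2$ and $z_1^2$ give, in turn, $b_{11}=b_{12}=c_1=0$. So the first component of every element of $\sym$ vanishes. By \eqref{eq:L}, the first component of $\LL_FY\in\sym$ then equals $-\kappa$ times the second component of $Y$. Hence $Y=0$. This completes the proof of Corollary~\ref{cor:unique}. \qed

\subsection{Systems with aliases}

Neither part of the gauge can be dropped from Theorem~\ref{thm:main}. First identify $\R^2$ with $\mathbb C$, take $a_1=a_2$, and let
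\[
F(z)=(1+i\omega)z-(1+i\beta)|z|^2z,\qquad G(z)=F(z)+\frac{2\pi i}Tz .
\]
Then \eqref{eq:gauge} holds with $M(t)=e^{2\pi it/T}$ and $c=0$.

Next let $A=-D\Delta$ with $D=\operatorname{diag}(d_1,d_2)$, where $d_1\ne d_2$ is allowed. Let $(\mu,\phi)$ be an eigenpair of $-\Delta$, let $J$ be the rotation of $\R^2$ by a right angle, and let $0\ne e\in\R^2$. Put
\[
F(z)=\Bigl(\mu D+\frac{2\pi}TJ\Bigr)z,\qquad G(x,z)=F(z)+\phi(x)e .
\]
Then \eqref{eq:gauge} holds with $M=I$ and $c(t)=\phi\int_0^t\exp(2\pi sJ/T)\,e\,ds$, and $c(T)=0$.

\subsection{Learning from one-step data}

In the construction of \cite{FOW}, the diffusion is built into the layers and a network represents the reaction. The following result concerns the exact flows of such learned reactions.

\begin{corollary}\label{cor:learn}
Let $(A,F)$ be identifiable, and let $\OO\subset\dom S_T$ be nonempty and open. Let $F_k$ be reactions that, on each set $\bar\Omega\times K$, are uniformly bounded, equicontinuous and uniformly Lipschitz in the state variable. Write $S^k_t$ for the solution maps of $(A,F_k)$. Suppose that, for each $u_0\in\OO$, the trajectories $S_t^ku_0$ exist on $[0,T]$ and take values in one box for all large $k$, and that $S_T^ku_0\to S_Tu_0$ in $H$. Then $F_k\to F$ uniformly on each $\bar\Omega\times K$, and
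\[
\sup_{0\le t\le T}\|S^k_tu_0-S_tu_0\|_\infty\to0\qquad\text{for every }u_0\in\OO .
\]
\end{corollary}

\begin{proof}
By the Arzel\`a-Ascoli theorem, every subsequence has a further subsequence that converges to a reaction $G$, uniformly on each $\bar\Omega\times K$. Along it, Gronwall's inequality shows that the trajectories converge uniformly to mild solutions for $(A,G)$. Hence $(A,G)$ agrees with $(A,F)$ on $\OO$, and so $G=F$. The limit does not depend on the subsequence, which proves both claims.
\end{proof}

\section{Conclusion}

For an autonomous reaction-diffusion system, the one-step map at any time lag determines the diffusion, and it determines the reaction up to finitely many affine parameters. On $\R^m$, the remaining ambiguity is exactly a periodic affine gauge. For the classical pattern-forming systems there is no ambiguity, so the one-step map carries the same information as the full trajectory operator.

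These results assume exact data on an open set of initial states, and they give no rate. Stability estimates at finite spatial resolution remain to be found. So does a classification for reactions that depend explicitly on time, where the commutation argument of Step 3 is not available.

\end{document}
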